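# Aperiodic sampled-data control of analytic systems with unbounded inputs: the role of global Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a compact stabilizing feedback that is sampled, held and passed through a nonlinearity, for analytic semigroups on Hilbert spaces with unbounded input operators. We construct a single-input system and smooth nonlinearities, with arbitrarily small sector bound and arbitrarily slowly growing derivative, for which fast periodic sampling is stable but arbitrarily fast aperiodic sampling can produce exponential growth. A reaction-diffusion system with infinite-dimensional input behaves in the same way, although there the composition of the nonlinearity with the feedback is globally Lipschitz. If the nonlinearity itself is globally Lipschitz and its sector bound is small, we prove exponential stability under every sufficiently fast sampling sequence.

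## I. Introduction

An event-triggered controller [13] updates the input at irregular times. It is therefore useful to know when a stabilizing feedback tolerates every sampling sequence with short gaps.

Logemann, Rebarber and Townley [10] proved that a compact, exponentially stabilizing feedback tolerates fast periodic sampling in two cases: when the input operator is bounded, and when the semigroup is analytic. In the first case, Katz and Mironchenko [9] inserted a nonlinearity $f$ after the feedback $F$. They assume that $f\circ F$ is globally Lipschitz and lies in a small sector around $F$. Their sampled-data result [9, Proposition 1] is stated for periodic sampling. Its proof gives more, since it provides one norm in which every short sampling step is a contraction, and it uses only the sector bound. Thus, for bounded input operators, neither the regularity of $f$ nor the regularity of the sampling matters. The analytic case with an unbounded input operator is left open in [9].

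For general unbounded input operators, the results that we know keep the updates on a periodic grid [10], [14], [15], [16]. Arbitrary sampling has been treated for particular boundary control problems [8], and recent work on triggering laws for abstract linear systems includes [3], [4]. The difficulty in the setting of [10] is that a bounded input can produce an arbitrarily large state in an arbitrarily short time, see [7].

**Contribution.** We determine how much of the robustness of the bounded case remains in the analytic case.

In Section III we show that a small sector bound suffices for fast periodic sampling. If $f$ is also globally Lipschitz, it suffices for all fast sampling sequences, with constants independent of the sequence. To our knowledge, the latter is new even for linear feedback.

In Section IV we show that global Lipschitz continuity cannot be relaxed. The result applies to every single-input analytic system whose step response, measured through $F$, has infinite variation near zero. Explicit nonlinearities in arbitrarily small sectors, with derivatives growing as slowly as we please, then admit exponentially growing solutions under arbitrarily fast sampling.

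Section V gives such a system. It also gives a reaction-diffusion system on which the hypothesis of [9], global Lipschitz continuity of $f\circ F$, is insufficient.

The counterexamples use large initial states and specially chosen sampling times. They contradict no statement of [9] and do not concern its particular triggering rule.

**Notation.** Hilbert spaces are real and are complexified for Laplace transforms. We write $\mathcal B(U,H)$ for the bounded operators from $U$ to $H$, and $\|\cdot\|_\Theta$ for the norm of $L_2(0,\Theta)$. The extrapolation space of a generator $A$ on $H$ is $H_{-1}$, and the extensions of $A$ and its semigroup to $H_{-1}$ keep their names. Weak convergence is denoted by $\rightharpoonup$.

## II. Problem formulation

Let $H$ and $U$ be Hilbert spaces, let $f:U\to U$, and consider

$$\dot x(t)=Ax(t)+Bf(u(t)),\qquad x(0)=x_0. \tag{1}$$

A *sampling sequence* is a sequence $0=t_0<t_1<\dots$ tending to infinity. Its *gaps* are $h_k:=t_{k+1}-t_k$, and the controller is

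$$u(t)=Fx(t_k),\qquad t\in[t_k,t_{k+1}). \tag{2}$$

The following assumption is in force throughout.

**Assumption 1.** $A$ generates an analytic $C_0$-semigroup $T$ on $H$, $B\in\mathcal B(U,H_{-1})$, and $F\in\mathcal B(H,U)$ is compact.

Fix $\lambda$ above the growth bound of $T$, and put $D:=(\lambda-A)^{-1}B\in\mathcal B(U,H)$. The step response is

$$S(t):=\int_0^tT(s)B\,ds=(I-T(t))D+\lambda\int_0^tT(s)D\,ds .$$

It takes values in $\mathcal B(U,H)$, is strongly continuous, and is analytic for $t>0$. Write $y:=Fx$, $v:=f(u)$, $v_k:=f(Fx(t_k))$ and $v_{-1}:=0$. The solution of (1), (2) is continuous and is given by

$$x(t)=T(t-t_k)x(t_k)+S(t-t_k)v_k,\qquad t\in[t_k,t_{k+1}], \tag{3}$$

or equivalently by

$$x(t)=T(t)x_0+\sum_{t_k\le t}S(t-t_k)(v_k-v_{k-1}). \tag{4}$$

For an operator-valued function $Z$ that is $C^2$ on $(0,\infty)$, set

$$[Z]_\delta:=\sup_{0<t\le2\delta}\big(\|Z(t)\|+t\|Z'(t)\|+t^2\|Z''(t)\|\big).$$

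By analyticity, $M:=[T]_1+[S]_1$ is finite. The adjoints of $T(t)-I$, $tAT(t)$ and $t^2A^2T(t)$ are bounded near $t=0$ and tend to zero on $\operatorname{dom}(A^{*2})$. Hence they tend to zero strongly. Since $F^*$ is compact,

$$\varepsilon(\delta):=[F(T-I)]_\delta+[FS]_\delta\longrightarrow0\qquad(\delta\to0). \tag{5}$$

We next define the continuous-time loop. Analyticity makes $(s-A)^{-1}B$ bounded on a right half-plane. The argument for (5) shows that $\|F(s-A)^{-1}B\|\to0$ as $\operatorname{Re}s\to\infty$, uniformly in $\operatorname{Im}s$. By the Paley-Wiener theorem, the causal map

$$(\mathcal Lv)(t):=\int_0^tT(t-s)Bv(s)\,ds$$

is therefore bounded from $e^{\omega t}L_2(\mathbb R_+,U)$ to $e^{\omega t}L_2(\mathbb R_+,H)$ for large $\omega$. The corresponding norm of $F\mathcal L$ tends to zero as $\omega\to\infty$.

Let $f_0:U\to U$ have global Lipschitz constant $L_0$, with $f_0(0)=0$. Choose $\omega$ with $L_0\|F\mathcal L\|\le1/2$. By the contraction principle applied to $Fx$, the equation

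$$x=T(\cdot)x_0+\mathcal L\big(f_0(Fx)+e\big) \tag{6}$$

has a unique locally square integrable solution for every locally square integrable $e$. Let $\bar x$ be the solution for $e=0$. In the weighted norm on $(0,\Theta)$ we have $L_0\|Fx-F\bar x\|\le\|e\|$, and so $\|x-\bar x\|\le2\|\mathcal L\|\|e\|$. Thus there are constants $C_\Theta$ with

$$\|x-\bar x\|_\Theta\le C_\Theta\|e\|_\Theta . \tag{7}$$

**Assumption 2.** The map $f_0$ is globally Lipschitz, $f_0(0)=0$, and there is $K$ such that $\|\bar x\|_{L_2(0,\infty)}\le K\|x_0\|$ for all $x_0\in H$.

We compare $f$ with $f_0$ through the *sector condition*

$$\|f(Fx)-f_0(Fx)\|\le\theta_f\|x\|,\qquad x\in H. \tag{8}$$

**Remark 1.** Suppose that the part of $A+BF$ in $H$ generates an exponentially stable semigroup $T_{BF}$. For $f_0=\operatorname{id}$, Laplace transformation of (6) gives $\bar x=T_{BF}(\cdot)x_0$. Hence Assumption 2 holds, and (8) is the sector condition of [9].

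## III. Sampled-data stabilization of (1)

### A. A weight adapted to the sampling sequence

Parabolic convolutions preserve Hölder continuity [11], but sample-and-hold does not. We therefore construct a modulus of continuity that both operations preserve. The recursion below is in the spirit of Rubio de Francia's construction of weights [12].

Fix a sampling sequence. Put $a_0:=1$ and, for $k\ge1$ and real $s<t$,

$$a_k:=\frac12\max_{j<k}a_j\sqrt{\frac{h_{k-1}}{t_k-t_j}},\qquad W(s,t):=\max_{k:\,t_k\le t}a_k\sqrt{\frac{t-s}{t-\min\{s,t_k\}}}.$$

We set $W(s,t):=0$ if $t<0$. The definitions give the following properties:

- $W\le1$, and $W(s,t)$ does not decrease when $[s,t]$ is enlarged;
- $W(s,t)\ge a_k$ whenever $s\le t_k\le t$;
- $W(t_{k-1},t_k)=2a_k$;
- $W(t-cr,t)\le\sqrt c\,W(t-r,t)$ for $c\ge1$ and $r>0$.

**Lemma 1.** For all $t\in\mathbb R$ and $r>0$,

$$\sum_{i\ge0}W(t-2^{-i}r,\ t-2^{-i-1}r)\le14\,W(t-r,t). \tag{9}$$

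*Proof.* We may assume $t>0$, and we consider only indices with $t_k<t$. Put $d_k:=t-t_k$ and $b_k:=a_k/\sqrt{d_k}$. For $j<k$ we have $d_j\ge d_{k-1}$, whence

$$\frac{d_jh_{k-1}}{t_k-t_j}=h_{k-1}\frac{d_j}{d_j-d_k}\le h_{k-1}\frac{d_{k-1}}{d_{k-1}-d_k}=d_{k-1}.$$

Therefore $a_k\le\frac12\sqrt{d_{k-1}}\max_{j<k}b_j$.

Call $k$ a *record* if $b_k>b_j$ for all $j<k$. If $k'<k$ are consecutive records, then $\max_{j<k}b_j=b_{k'}$ and $d_{k-1}\le d_{k'}$. Hence

$$a_k\le a_{k'}/2. \tag{10}$$

For $\rho=2^{-i}r$, the definition of $W$ gives

$$W(t-\rho,t-\rho/2)\le\sqrt\rho\,\max\{b_k:\ d_k\ge\rho/2\},$$

where an empty maximum is zero. A nonempty maximum is attained at a record, because it is taken over an initial segment of indices.

If this record has $d_k\ge r$, the right-hand side is at most $2^{-i/2}W(t-r,t)$. Such terms contribute at most $4W(t-r,t)$ to (9).

A record with $d_k<r$ can occur only for $\rho\le2d_k$. It contributes at most $b_k\sum_{\rho\le2d_k}\sqrt\rho\le5a_k$. The first such record has $a_k\le W(t-r,t)$. By (10), these records together contribute at most $10W(t-r,t)$. ∎

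**Lemma 2.** There is an absolute constant $C_1$ with the following property. Let $v$ vanish on $(-\infty,0)$, equal $v_k$ on $[t_k,t_{k+1})$, and satisfy

$$\|v(t)-v(s)\|\le\Lambda W(s,t),\qquad s<t\le\delta. \tag{11}$$

Let $Z(0)=0$ and $[Z]_\delta<\infty$, and put $z(t):=\sum_{t_k\le t}Z(t-t_k)(v_k-v_{k-1})$. Then

$$\|z(t)-z(s)\|\le C_1[Z]_\delta\,\Lambda\,W(s,t),\qquad0\le s<t\le\delta .$$

*Proof.* By homogeneity we may take $[Z]_\delta=\Lambda=1$. If $E$ is $C^1$ on $[a,b]$, then

$$\sum_{a<t_k\le b}E(t_k)(v_k-v_{k-1})=E(b)(v(b)-v(a))-\int_a^bE'(\sigma)(v(\sigma)-v(a))\,d\sigma .$$

For $b\le\delta$, the norm of this sum is at most

$$\Big(\|E(b)\|+\int_a^b\|E'\|\Big)W(a,b). \tag{12}$$

Let $t\le\delta$ and $r\le2\delta$. Apply (12) with $E=Z(t-\cdot)$ on each interval $(t-2^{-i}r,t-2^{-i-1}r]$. The bracket is at most $1+\ln2<2$. A jump at $t$ contributes nothing, since $Z(0)=0$. Lemma 1 gives

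$$\Big\|\sum_{t-r<t_k\le t}Z(t-t_k)(v_k-v_{k-1})\Big\|\le28\,W(t-r,t). \tag{13}$$

Now let $0\le s<t\le\delta$ and $r:=t-s$. By (13), the jumps after time $t-2r$ contribute at most $28W(t-2r,t)\le28\sqrt2\,W(s,t)$ to each of $z(t)$ and $z(s)$.

Every other jump lies in an interval $(t-2\rho,t-\rho]$ with $\rho=2^ir\le t$ and $i\ge1$. On this interval, $E(\sigma):=Z(t-\sigma)-Z(s-\sigma)$ satisfies $\|E\|\le2r/\rho$ and $\|E'\|\le4r/\rho^2$. By (12), its contribution to $z(t)-z(s)$ is at most

$$\frac{6r}{\rho}\,W(t-2\rho,t)\le6\sqrt2\cdot2^{-i/2}\,W(s,t).$$

Summation over $i$ completes the proof. ∎

The next estimate holds for every sampling sequence. The Lipschitz constant of $f$ affects the time interval, but not the bound.

**Proposition 1.** There is $C_2$, depending only on $A$ and $B$, with the following property. For every globally Lipschitz $f$ there is $\delta\in(0,1]$ such that, for every sampling sequence and every $x_0$,

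$$\|x(t)\|\le C_2(\|x_0\|+\|v_0\|),\qquad0\le t\le\delta .$$

*Proof.* Let $L$ be the Lipschitz constant of $f$, and let $\Lambda$ be the least constant in (11). It is finite, because $v$ has finitely many jumps up to time $\delta$ and all $a_k$ are positive.

Let $0\le s<t\le\delta$. Treating $s\ge t/2$ and $s<t/2$ separately, we get

$$\|F(T(t)-T(s))\|\le4\varepsilon(\delta)\frac{t-s}{t}\le4\varepsilon(\delta)W(s,t).$$

Formula (4) and Lemma 2 with $Z=FS$ now give

$$\|y(t)-y(s)\|\le QW(s,t),\qquad Q:=(C_1+4)\varepsilon(\delta)(\Lambda+\|x_0\|).$$

Suppose that $s\in[t_{k-1},t_k)$ and $t\in[t_l,t_{l+1})$ with $l\ge k$. Then

$$\begin{aligned}\|v(t)-v(s)\|&\le L\|y(t_l)-y(t_k)\|+L\|y(t_k)-y(t_{k-1})\|\\&\le LQ\,(W(s,t)+2a_k)\le3LQ\,W(s,t).\end{aligned}$$

If $s$ and $t$ lie in the same sampling interval, the left-hand side is zero. If $s<0\le t$, then $W(s,t)=1$ and $\|v(t)\|\le\|v_0\|+3LQ$. Thus $\Lambda\le\|v_0\|+3LQ$.

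By (5), we can choose $\delta$ with $3L(C_1+4)\varepsilon(\delta)\le1/2$. Then $\Lambda\le2\|v_0\|+\|x_0\|$. Finally, (4) and Lemma 2 with $Z=S$ and $s=0$ give $\|x(t)\|\le M\|x_0\|+C_1M\Lambda$. ∎

### B. Exponential stability

We look for constants $G,\chi>0$ such that all solutions satisfy

$$\|x(t)\|\le Ge^{-\chi t}\|x_0\|,\qquad t\ge0. \tag{14}$$

**Theorem 1.** Let Assumptions 1 and 2 hold. There is $\theta_*>0$ such that the following holds for every $f$ satisfying (8) with $\theta_f\le\theta_*$.

1. For every sufficiently small $\tau$, the loop (1), (2) with $t_k=k\tau$ satisfies (14), with constants that may depend on $\tau$.
2. If $f$ is globally Lipschitz, there are $\tau_*,G,\chi>0$ such that (14) holds for every sampling sequence with gaps at most $\tau_*$.

*Proof.* Let $\theta_f\le1$, and let all gaps be at most $\tau\le1$. Put $\ell:=L_0\|F\|+1$, so that $\|v_k\|\le\ell\|x(t_k)\|$. Define

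$$N(t):=\|x(t)\|+\|v(t)\|,\qquad\hat x(t):=x(t_k)\quad\text{for }t\in[t_k,t_{k+1}).$$

Since the input is constant between updates,

$$\|x(t_{k+1})\|\le MN(s),\qquad s\in[t_k,t_{k+1}). \tag{15}$$

The solution satisfies (6) with $e:=v-f_0(Fx)$. By (3), (5) and (8),

$$\|e(t)\|\le\big(\theta_f+L_0\ell\,\varepsilon(\tau)\big)\|\hat x(t)\|. \tag{16}$$

We claim that in both cases

$$\|\hat x\|_\Theta\le C_3(\|x_0\|+\|N\|_\Theta), \tag{17}$$

where $C_3$ is independent of $f$, $\Theta$ and the sampling sequence.

In case 1, this follows from (15), which gives $\|\hat x(t)\|\le MN(t-\tau)$ for $t\ge\tau$.

In case 2, take $\delta$ from Proposition 1 and require $\tau\le\delta/2$. For $t\le\delta$ we have $\|\hat x(t)\|\le C_2(1+\ell)\|x_0\|$. Let $t\ge\delta$ and $s\in[t-\delta,t-\delta/2]$. The first sampling time after $s$ lies in $(t-\delta,t]$. Applying Proposition 1 from that time, together with (15), gives

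$$\|\hat x(t)\|\le C_2(1+\ell)MN(s).$$

Square this inequality, average over $s$, and integrate over $t$. This proves (17).

Since $N\le\ell\|x\|+\|e\|$, Assumption 2 and (7) give

$$\|N\|_\Theta\le\ell K\|x_0\|+(\ell C_\Theta+1)\|e\|_\Theta .$$

Put $K_1:=2\ell K+1$ and fix $\Theta:=2+4M^2K_1^2$. Choose $\theta_*\le1$ and the upper bound on $\tau$ so that

$$(\ell C_\Theta+1)\,C_3\,\big(\theta_*+L_0\ell\,\varepsilon(\tau)\big)\le\tfrac12 .$$

Then (16) and (17) imply $\|N\|_\Theta\le K_1\|x_0\|$.

We finish with an argument of Datko type [5]. There is $s\in[1,\Theta-1]$ with $N(s)\le\|x_0\|/(2M)$. By (15), the next sampling time $t_j\in(1,\Theta]$ satisfies $\|x(t_j)\|\le\|x_0\|/2$.

Moreover, $\|x(t)\|\le G_0\|x_0\|$ on $[0,\Theta]$. In case 1 this follows from finitely many applications of (3). In case 2 it follows from at most $2\Theta/\delta+1$ applications of Proposition 1, so $G_0$ does not depend on the sequence. Restarting at $t_j$ and iterating gives $\|x(t)\|\le2G_0\,2^{-t/\Theta}\|x_0\|$. ∎

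**Remark 2.** Taking $f=f_0$ shows that a stable globally Lipschitz loop needs no sector restriction. Taking $f=f_0=\operatorname{id}$ extends the analytic theorem of [10] to arbitrary sampling. Part 2 also covers every Zeno-free triggering rule that forces an update after time at most $\tau_*$.

## IV. Destabilization of (1) by aperiodic sampling

In this section $U=\mathbb R$ and $g:=FS$. The function $g$ is continuous on $[0,\infty)$ and analytic on $(0,\infty)$.

**Assumption 3.** The variation of $g$ on $[0,1]$ is infinite.

The variation is then infinite on every $[0,\sigma]$, and $g$ is not constant on any interval. Fix $\theta\in(0,1)$ and let

$$f(\xi)=\xi+\theta\,\xi\sin\psi(|\xi|),\qquad\psi\in C^1(\mathbb R_+),\quad\lim_{r\to\infty}r\psi'(r)=\infty. \tag{18}$$

An example is $f(\xi)=\xi+\theta\xi\sin\xi^2$.

For $0<\alpha<\beta$ we have $\psi(r\beta)-\psi(r\alpha)\to\infty$ as $r\to\infty$. This gives the following *sweeping property*. If $\gamma\in[1-\theta,1+\theta]$ and $J$ is a nondegenerate compact interval with $0\notin J$, then $f(\xi)=\gamma\xi$ has a solution in $rJ$ for all large $r$. At large amplitudes, a small shift of a sampling time can thus select any gain in the sector. We first show what freely chosen gains can do, and then realize them by such shifts.

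### A. Freely chosen gains

A *pair* $z=(x,v)\in H\times\mathbb R$ consists of a state and the input currently held. We call it *active* if

$$y_z(t):=FT(t)x+g(t)v$$

is not constant. By analyticity, $y_z$ is then not constant on any interval. For each $x$, at most one value of $v$ gives an inactive pair.

A *plan* from $z$ consists of times $0=s_0<s_1<\dots<s_n$ and gains $\gamma_1,\dots,\gamma_n\in[1-\theta,1+\theta]$. The input is $v_0=v$ until $s_1$, and changes to $v_k=\gamma_ky(s_k)$ at time $s_k$. For $1\le k\le n$, we require that $y(s_k)\neq0$ and that $y$ is not constant on $[s_{k-1},s_k]$.

**Lemma 3.** Let Assumption 3 hold. For every active pair and all $\Gamma,\delta>0$, there is a plan with $s_n<\delta$ and $|v_n|>\Gamma$.

*Proof.* Choose $s_1<\delta/2$ with $y_z(s_1)\ne0$. It suffices to show that a plan can be prolonged, by an arbitrarily short time, so that its final output grows in modulus by the factor $1+\theta/10$. The last gain does not affect the final output and may be chosen anew.

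After shifting time and dividing by the final output, we start at time $0$ from a state $x$ with $Fx=1$. Choose an arbitrarily small $\sigma>0$ such that

$$|FT(t)x+g(t)-1|\le\theta/100,\qquad t\in[0,\sigma].$$

By Assumption 3 there is a partition $0=p_0<\dots<p_J=\sigma$ with

$$\sum_{j=1}^J|g(\sigma-p_{j-1})-g(\sigma-p_j)|>1/4 .$$

Let $w=\pm\theta/2$ on $[p_{j-1},p_j)$, with the sign of the $j$-th difference. The response $q:=F\mathcal Lw$ is continuous, with $q(0)=0$ and $q(\sigma)>\theta/8$. Let $\sigma'$ be the first time at which $|q|=\theta/8$. Replacing $w$ by $-w$ if necessary, we have $q(\sigma')=\theta/8$.

Apply the input $1+w$. On $[0,\sigma']$ we have $|y-1|\le0.135\,\theta$, and hence

$$|1+w-y|\le0.635\,\theta<\theta y .$$

So this input is produced by gains in $(1-\theta,1+\theta)$, applied at the points $p_j<\sigma'$. Also $y(\sigma')>1+\theta/10$.

These strict inequalities persist under small changes of the finitely many input values. We change them one after another so that every intermediate pair is active. This gives the required prolongation. ∎

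### B. Selecting the gains by the sampling times

**Lemma 4.** Let $f$ be given by (18). Let $z^i$ be pairs and let $r_i\to\infty$, with $z^i/r_i\rightharpoonup z$. Fix a plan from $z$. For large $i$, there are times $t_k^i\to s_k$, $1\le k\le n$, such that the loop (1), (2), started from $z^i$ and updated at these times, has inputs $v_k^i$ with $v_k^i/r_i\to v_k$.

*Proof.* We use induction on $k$. Write $z^i=(x^i,v_0^i)$, and suppose that the times with index below $k$ have been chosen. If no further update occurs, the output after the last of them is

$$y^i(t)=FT(t)x^i+g(t)v_0^i+\sum_{1\le j<k}g(t-t_j^i)(v_j^i-v_{j-1}^i).$$

Let $y$ be the output of the plan. Take $I=[s_k-\eta,s_k]$, with $\eta<s_k-s_{k-1}$ so small that $y$ has no zero on $I$. The vectors $T(t)^*F^*$, $t\in I$, form a compact set, and $g$ is continuous. Hence $y^i/r_i\to y$ uniformly on $I$.

Since $y$ is not constant on $I$, the interior of $y(I)$ contains a nondegenerate compact interval $J$. For large $i$ we have $y^i(I)\supset r_iJ$. By the sweeping property, there is $t_k^i\in I$ with

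$$f(y^i(t_k^i))=\gamma_k\,y^i(t_k^i).$$

Letting $\eta$ tend to zero sufficiently slowly with $i$, we obtain $t_k^i\to s_k$ and $v_k^i/r_i\to\gamma_ky(s_k)$. ∎

We can now prove the main instability result.

**Theorem 2.** Let $U=\mathbb R$, let Assumptions 1 and 3 hold, and let $f$ be given by (18) with any $\theta\in(0,1)$. For every $h\in(0,1]$ there are $x_0\in H$, $c>0$ and a sampling sequence with

$$0<\inf_kh_k\le\sup_kh_k\le h$$

such that the solution of (1), (2) satisfies

$$\max_{0\le s\le t}\|x(s)\|\ge c\,2^{t/h},\qquad t\ge0 .$$

*Proof.* Put $\sigma:=h/2$ and

$$\mathcal C:=\{(x,v):\ v\ne0,\ \|x-S(\sigma)v\|\le\eta|v|\}.$$

For $z=(x,v)\in\mathcal C$ we have

$$y_z(t)=g(t+\sigma)v+FT(t)(x-S(\sigma)v).$$

Since $g$ is not constant on $[\sigma,2\sigma]$, we can fix $\eta>0$ so small that every pair in $\mathcal C$ is active.

Choose $x_*$ with $Fx_*=1$, and $\gamma\in[1-\theta,1+\theta]$ such that $(x_*,\gamma)$ is active. Let $\mathcal C'$ be the union of $\mathcal C$ and the ray $\{r(x_*,\gamma):r>0\}$. The pairs in $\mathcal C'$ with $|v|=1$ form a weakly compact set of active pairs. In particular, $\|x\|\le\kappa|v|$ on $\mathcal C'$ for some $\kappa$. Choose $\Gamma\ge2$ and $\delta\in(0,\sigma]$ with

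$$M\kappa/\Gamma\le\eta/2,\qquad\delta\max_{[\sigma,2\sigma]}\|S'\|\le\eta/2 .$$

We claim that there is $R>0$ with the following property. From every $(x,v)\in\mathcal C'$ with $|v|\ge R$, some update times $0<t_1<\dots<t_n<\delta$ produce an input with $|v_n|\ge\Gamma|v|$. Moreover, $t_1$ and all gaps between these times are at least $1/R$.

Otherwise, for each $R=i\in\mathbb N$ there is a counterexample $z^i=(x^i,v^i)$. Put $r_i:=|v^i|$. A subsequence of $z^i/r_i$ converges weakly to an active pair. Lemma 3 gives a plan from that pair with $s_n<\delta$ and $|v_n|>\Gamma$. Lemma 4 realizes this plan along the subsequence, with gaps converging to positive limits. This is a contradiction for large $i$.

In the claim, stop at the first $n$ with $|v_n|\ge\Gamma|v|$. All earlier inputs are then smaller than $v_n$ in modulus. Hold $v_n$ for time $\sigma$. The resulting state $x'$ satisfies

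$$x'-S(\sigma)v_n=T(t_n+\sigma)x+\int_0^{t_n}S'(t_n+\sigma-s)\,v(s)\,ds,$$

where $v(s)$ is the input applied at time $s$. Therefore

$$\|x'-S(\sigma)v_n\|\le M\kappa|v|+\tfrac\eta2|v_n|\le\eta|v_n| .$$

Thus one cycle, of duration between $h/2$ and $h$, leads to a pair in $\mathcal C$ whose input has at least doubled in modulus.

By the sweeping property there is $r\ge R/\gamma$ with $f(r)=\gamma r$. Start from $x_0=rx_*$ and repeat the cycle indefinitely. Every gap is at least $1/R$ and at most $\sigma+\delta\le h$. By time $t$, at least $\lfloor t/h\rfloor$ cycles are complete. The assertion follows from $|v_k|\le2\|F\|\|x(t_k)\|$. ∎

Each doubled input is held for at least $h/2$, so the instability is not confined to short peaks.

## V. Examples

### A. A single-input system

If $A$ is self-adjoint and $U=\mathbb R$, the spectral theorem and the Cauchy-Schwarz inequality show that $g$ has finite variation on $[0,1]$. To satisfy Assumption 3 we use an operator that is diagonal in a conditional basis, as in [2]. This example does not come from a PDE.

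Let $(e_k)_{k\ge1}$ be a conditional Schauder basis of a Hilbert space $H$; such bases exist by [1]. Let $P_k$ be its partial sum projections, and put $\beta:=\sup_k\|P_k\|$. With $\lambda_k:=2^{k^2}$, define $T(0):=I$ and

$$T(t):=\sum_{k\ge1}\big(e^{-\lambda_kt}-e^{-\lambda_{k+1}t}\big)P_k,\qquad t>0. \tag{19}$$

Then $T(t)e_k=e^{-\lambda_kt}e_k$ and $\|T(t)\|\le\beta e^{-2t}$. Also $\|tT'(t)\|\le\beta$, since $se^{-s}$ has variation $2/e$ on $\mathbb R_+$. Hence $T$ is an exponentially stable analytic semigroup. Let $A$ be its generator.

Choose $d=\sum_kd_ke_k\in H$ whose expansion does not converge unconditionally. In a Hilbert space, a series $\sum x_k$ converges unconditionally if $\sum|\langle x_k,x\rangle|<\infty$ for every $x$ [6, Chapter V]. So there is $F\in\mathcal B(H,\mathbb R)$ with

$$\sum_k|d_kFe_k|=\infty .$$

Put $B:=-Ad\in H_{-1}$, so that $g(t)=F(I-T(t))d$. Scale $F$ so that $\sup_{\operatorname{Re}s\ge0}|F(s-A)^{-1}B|<1$. By the small-gain argument of Section II with $\omega=0$, Assumption 2 holds for $f_0=\operatorname{id}$.

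Let $\tau_k:=2^{k-k^2}$, $k\ge2$. The coefficients in (19) are nonnegative and have sum at most one. At $t=\tau_k$, the coefficient of $P_{k-1}$ is

$$\exp(-2^{1-k})-\exp(-2^k)=1-O(2^{-k}).$$

Thus $\|T(\tau_k)-P_{k-1}\|=O(2^{-k})$, and

$$g(\tau_k)-g(\tau_{k+1})=d_kFe_k+O(2^{-k}).$$

This proves Assumption 3.

**Corollary 1.** Consider this system, with $f_0=\operatorname{id}$. Let $\theta_f>0$, and let $\mu:\mathbb R_+\to\mathbb R_+$ be nondecreasing and unbounded. There is $f\in C^\infty(\mathbb R)$ satisfying (8) and

$$|f'(\xi)|\le2+\mu(|\xi|),\qquad\xi\in\mathbb R,$$

for which periodic sampling is exponentially stable for all small periods, while the conclusion of Theorem 2 holds for every $h\in(0,1]$.

*Proof.* Choose a smooth $\tilde\mu$ with $0\le\tilde\mu\le\mu$ that vanishes near zero and tends to infinity. Put $\psi(r):=\int_0^r\tilde\mu(s)s^{-1}ds$. Take $f$ as in (18), with $\theta\|F\|\le\min\{\theta_f,\theta_*\}$. Then apply part 1 of Theorem 1 and Theorem 2. ∎

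So no unbounded growth of the Lipschitz constant can be allowed in part 2 of Theorem 1.

### B. A reaction-diffusion system

Let $H=U=L_2(0,\pi)$, let $\Delta$ be the Dirichlet Laplacian, and put

$$A=\Delta+2I,\qquad B=-\Delta,\qquad F=2\Delta^{-1}. \tag{20}$$

The plant is unstable, $F$ is compact, and $A+BF=\Delta$. Hence Assumptions 1 and 2 hold with $f_0=\operatorname{id}$.

**Theorem 3.** Consider (20), with $f_0=\operatorname{id}$. For every $\theta_f\in(0,1]$ there is $f:U\to U$ with the following properties.

1. The map $f$ satisfies (8) and is Lipschitz on bounded sets. The map $f\circ F$ is globally Lipschitz, with a constant independent of $\theta_f$.
2. For every $h>0$, there is a finite list of gaps, all at most $h$, whose periodic repetition admits a nonzero solution of (1), (2) that at least doubles in norm over each repetition.

*Proof.* Write $\theta:=\theta_f$, and choose $n$ with $\theta(1+\theta^2)^{(n-1)/2}>2$. We first construct a limiting model on $\mathbb R^n$, with standard basis $e_1,\dots,e_n$. Put

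$$p_1:=e_1,\qquad p_{m+1}:=p_m+\theta|p_m|e_{m+1},\qquad1\le m<n .$$

Then $|p_m|=(1+\theta^2)^{(m-1)/2}$. Distinct unit vectors $p_m/|p_m|$ have inner product at most $(1+\theta^2)^{-1/2}$, so their distance exceeds $2\theta/3$.

Choose functions $\chi_m$ from the unit sphere to $[0,1]$, with Lipschitz constant $6/\theta$. Let $\chi_m$ equal one within distance $\theta/6$ of $p_m/|p_m|$, and zero beyond distance $\theta/3$. Their supports are disjoint. With $e_{n+1}:=e_1$, define

$$\phi(x):=\theta|x|\sum_{m=1}^n\chi_m(x/|x|)\,e_{m+1},\qquad\phi(0):=0 .$$

This map is positively homogeneous, satisfies $|\phi(x)|\le\theta|x|$, and has a Lipschitz constant bounded independently of $\theta$.

Let $\Pi_m$ be the projection onto the first $m$ coordinates, with $\Pi_0:=0$, and put

$$\Psi_m(x):=\Pi_mx+(I-\Pi_m)\phi(x).$$

Then $\Psi_m(p_m)=p_{m+1}$ for $1\le m<n$, and $\Psi_0(x)=\theta|x|e_1$ near $p_n$. By continuity, $e_1$ has a compact neighbourhood $\mathcal N$ in the unit sphere such that

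$$\Psi_0\circ\Psi_{n-1}\circ\dots\circ\Psi_1(\mathcal N)\subset\{re_1:\ r>2\}, \tag{21}$$

and all intermediate images have norm above $1/2$.

We now place this model in the PDE. For $j\ge1$, let $H_j$ be the span of the eigenfunctions $\sin(\nu_{j,m}\,\cdot)$, where $\nu_{j,m}:=(jn+m)!$ and $1\le m\le n$. Identify $H_j$ with $\mathbb R^n$ through the normalized eigenfunctions, and let $Q_j$ be the orthogonal projection onto $H_j$. Put

$$h_{j,0}:=\frac1{\nu_{j,1}},\qquad h_{j,m}:=\frac1{\nu_{j,m}\nu_{j,m+1}},\qquad1\le m<n .$$

As $j\to\infty$, the product $\nu_{j,i}^2h_{j,m}$ tends to zero for $i\le m$ and to infinity for $i>m$. Consequently,

$$T(h_{j,m})|_{H_j}\to\Pi_m,\qquad S(h_{j,m})|_{H_j}\to I-\Pi_m,\qquad F|_{H_j}\to0. \tag{22}$$

Let $r_j:=j\nu_{j,n}^2$ and $\zeta(r):=\min\{1,\max\{0,r-1\}\}$. On $H_j$ define $\phi_j(x):=\zeta(|x|/r_j)\phi(x)$, and set

$$f(u):=u+\sum_{j\ge1}\phi_j\big(\tfrac12\Delta Q_ju\big).$$

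The $j$-th term vanishes for $\|u\|\le j$. Thus $f$ is defined on all of $U$ and is Lipschitz on bounded sets. Furthermore,

$$f(Fx)=Fx+\sum_j\phi_j(Q_jx).$$

The spaces $H_j$ are mutually orthogonal. The maps $\phi_j$ satisfy $|\phi_j(x)|\le\theta|x|$, and their Lipschitz constants exceed that of $\phi$ by at most $2\theta$. This proves part 1.

Each $H_j$ is invariant under (1), (2). On states in $H_j$ of norm at least $2r_j$, a step of length $h_{j,m}$ coincides with the positively homogeneous map

$$x\mapsto T(h_{j,m})x+S(h_{j,m})\big(Fx+\phi(x)\big).$$

By (22), this map converges to $\Psi_m$ uniformly on bounded sets.

Compose these homogeneous maps for the gaps $h_{j,1},\dots,h_{j,n-1},h_{j,0}$. By (21), for large $j$ the composition sends the cone over $\mathcal N$ into itself and at least doubles the norm. Every intermediate state retains at least half of the initial norm. Starting from $x_0=4r_je_1\in H_j$, all sampled states therefore have norm at least $2r_j$, and the solution follows these maps. Since $\max_mh_{j,m}\to0$, part 2 follows. ∎

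**Remark 3.** For $\theta_f\le\theta_*$, the loop in Theorem 3 is exponentially stable under all sufficiently fast periodic sampling, by Theorem 1. Apart from boundedness of $B$, it satisfies Assumptions 1 and 2 of [9]. Those hypotheses therefore extend to analytic systems with unbounded inputs for periodic sampling, but not for arbitrary sampling.
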